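\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\tO}{\widetilde O}
\newcommand{\sg}{\mathfrak g}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp asymptotics for the $L^2$ cost of controlling\\ a leader-follower opinion formation model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how cheaply the leaders can be steered in the Fokker-Planck-type opinion model of D\"uring and Wright. The control is unconstrained in size and is measured in the unweighted $L^2$ norm, as in their terminal cost functionals. Let $\eps$ be the horizon on the leaders' time scale. For two positive Lipschitz densities whose distribution functions differ on finitely many intervals, with contact of finite order, we compute the least normalised steering cost up to $o(1)$ as $\eps\to0$. It is of order $\log(1/\eps)$, and the leading coefficient depends on the densities only through the set where their distribution functions differ. For slow leaders and a critically scaled penalty, we deduce that the optimal value of the leader-follower problem converges to that of a switching problem. Both results allow degenerate diffusion. In the same limit and for constant diffusion, descent methods that start from the zero control and respect a bound on the step length gain nothing. For suitable targets they miss the optimal value by an arbitrarily large factor.
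\end{abstract}

\noindent\textbf{Keywords:} opinion formation, optimal control, Fokker-Planck equation, cost of fast controls, switching costs

\noindent\textbf{MSC Classification:} 49J45, 35Q93, 35Q84, 91D30

\section{Introduction}

We study how far the cost can be lowered in the optimal control problem of D\"uring and Wright \cite{DW}, which builds on the model with strong opinion leaders from \cite{DMPW} and on the work of Albi \textit{et al.} \cite{ACFK}. In \cite{DW} a control $u$ acts on the leaders, who in turn influence the followers. The authors discuss the existence of optimal controls in a ball of $L^2(0,T;L^\infty)$, derive first-order optimality conditions, and solve these by a gradient-type iteration started at $u=0$.

To steer the population to a target density, they penalise the control by $\iint|u|^2$. In mean field control the integrand is usually weighted by the density of the controlled species \cite{ACFK}. Moving that species in a short time $\eps$ then costs an amount of order $1/\eps$, with a coefficient given by the Wasserstein distance \cite{BB,ADPZ}. Without the weight, it pays to gather the leaders in a narrow pulse and to apply the control only near the pulse. In the absence of diffusion this mechanism makes the $L^2$ geodesic distance on diffeomorphism groups vanish, as Michor and Mumford discovered \cite{MM}. Diffusion works against the pulse, and the question is what cost it forces.

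For constant diffusion, the same action appears in the large deviation theory of the Kipnis-Marchioro-Presutti model of heat conduction \cite{BGL}, and the closest earlier work comes from that area. Bodineau and Derrida \cite{BD} considered travelling waves as carriers of large currents. Meerson and Sasorov \cite{MS} and Zarfaty and Meerson \cite{ZM} found pulses of $\operatorname{sech}^2$ shape with a logarithmic action. Recently Schorlepp \textit{et al.} \cite[Eq.~(53)]{SMS} gave the action rate of a slowly varying pulse, including the constant $-2$ that reappears in \eqref{formula} below. The calculations in \cite{MS,ZM,SMS} rest on a travelling wave or adiabatic ansatz, and prescribe a current or a moment. Our construction uses their pulse. On the rigorous side, Heydecker \cite{Hey} constructs singular trajectories of finite action, and we use a local form of the entropy estimate \cite[Eq.~(1.11)]{Hey}.

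Our main contribution is a lower bound that holds for \emph{all} controls, together with controls that attain it up to $o(1)$ and reach a prescribed density exactly. To our knowledge no such bound has been published, even for constant diffusion. It shows that, for slow leaders, the quadratic penalty acts as a fixed charge for each change of position. Sparse leader strategies are usually obtained from a nonsmooth penalty \cite{FPR}. Here, nearly optimal strategies with finitely many switches arise from a quadratic one.

In Section~\ref{sec:model} we set out the model and the assumptions. Section~\ref{sec:steer} gives the expansion of the steering cost between positive Lipschitz densities under a finite-contact condition (Theorem~\ref{thm:steer}). Section~\ref{sec:oc} treats the coupled problem when the leaders' relaxation time $\tau$ is large and the penalty parameter is of order $1/(\tau\log\tau)$. We identify the limit of the optimal value (Theorem~\ref{thm:value}) and, for constant diffusion, a barrier for descent methods with bounded steps (Theorem~\ref{thm:trap}). Two auxiliary lemmas are proved in the appendices. The results are asymptotic. We make no claim about the particular parameter values used in the experiments of \cite{DW}, or about the density-weighted penalties also considered there.

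\section{Leader-follower opinion formation model}\label{sec:model}

\subsection{Fokker-Planck-type system}

Opinions lie in $\I=[-1,1]$. Writing $\tau$ for the relaxation time $\tau_{LL}$ and collecting the other constants, the system in \cite{DW} reads
\begin{align}
2\tau\,\pd_t g_L&=\pd_w\big((2\mathcal K[g_L]+u)g_L+\pd_w(a g_L)\big),\label{lead}\\
\pd_t g_F&=\pd_w\big((c_1\mathcal M[g_L]+c_2\mathcal N[g_F])g_F+\pd_w(a_F g_F)\big),\label{follow}
\end{align}
with no-flow boundary conditions. Here $a=\lambda_LD^2$ and $a_F=c_0D^2$, the constants $\lambda_L,c_0,c_1,c_2$ are positive, and
\[
D(w)=(1-w^2)^\alpha,\qquad \alpha=0\ \text{ or }\ \alpha\ge1 .
\]
Thus $a\in C^2(\I)$ and $a'(\pm1)=0$. Each of $\mathcal K,\mathcal M,\mathcal N$ has the form
\[
g\mapsto\int_\I P(w,w_*)(w-w_*)g(w_*)\,dw_*,
\]
where $P$ is a bounded confidence function $\mathbf 1_{\{|w-w_*|<r_0\}}$ with $r_0>0$, or a Sznajd-type function $b_0(1-w^2)$ with $b_0\ne0$. The three choices may differ.

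Let $\PP$ be the set of probability densities on $\I$, and $\PP_+$ the subset of those that are Lipschitz and strictly positive on $\I$. We assume $g_L^0,g_F^0\in\PP_+$. These assumptions cover the diffusion, compromise functions and initial data in the experiments of \cite{DW}. The distribution function of a density is denoted by the corresponding capital letter, $G(w)=\int_{-1}^wg$. Norms without subscript are $L^2$ norms, and local spaces refer to $(-1,1)$.

\begin{definition}\label{def:sol}
A solution of \eqref{lead} or \eqref{follow} is a function
\[
g\in C([0,T];L^2_{\rm loc})\cap L^2(0,T;H^1_{\rm loc}),\qquad g(t)\in\PP\ \text{ for all }t,
\]
which takes the initial datum and satisfies the integrated equation in distributions on $(-1,1)\times(0,T)$. The integrated equation has $\pd_tG$ in place of $\pd_tg$, and no outer derivative $\pd_w$. A pair $(g_L,u)$ is \emph{admissible} if $u\in L^2(0,T;L^\infty(\I))$ and $g_L$ solves \eqref{lead}.
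\end{definition}

The integrated equation contains the boundary conditions. By conservation of mass, solutions belong to $C([0,T];L^1(\I))$. We minimise over admissible pairs, so no well-posedness theory for \eqref{lead} is needed. The states we construct are Lipschitz. Hence the infima below have the same asymptotics if $g_L$ is required to lie in the smaller class $L^2(0,T;H^1(\I))$ used in \cite{DW,ACFK}.

For the followers we use the next result, which is proved in Appendix~\ref{app:follow}.

\begin{lemma}\label{lem:follow}
For every measurable $g_L:[0,T]\to\PP$, equation \eqref{follow} has a unique bounded solution $g_F$. These solutions are uniformly bounded, and equicontinuous on compact subsets of $(-1,1)\times[0,T]$. The map $G_L\mapsto g_F(T)$ is uniformly continuous with respect to the norms of $L^2(\I\times(0,T))$ and $L^2(\I)$. It is Lipschitz if $\alpha=0$. All of this also holds for $c_1=0$.
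\end{lemma}

The case $c_1=0$ gives a unique bounded solution of \eqref{lead} with $u=0$. We call it the uncontrolled solution.

\subsection{Optimal control problems}

\begin{problem}\label{prob:steer}
Given $g^0=g_L^0$ and $g^1\in\PP_+$, minimise $\|u\|^2/(2\tau)$ over admissible pairs with $g_L(T)=g^1$.
\end{problem}

\begin{problem}\label{prob:oc}
Given $\beta>0$, $c_L\in\{0,1\}$, a Lipschitz target $\hat g_L$ and a target $\hat g_F\in L^2(\I)$, minimise over admissible pairs
\[
J(g_L,u)=\Theta(g_L)+\frac\beta2\|u\|^2,\qquad
\Theta(g_L)=\frac{c_L}2\|g_L(T)-\hat g_L\|^2+\frac12\|g_F(T)-\hat g_F\|^2 .
\]
\end{problem}

The choices $c_L=1$ and $c_L=0$ give the last two cost functionals of \cite[Section~6.1]{DW}.

We rescale the leader equation by setting
\[
s=\frac t{2\tau},\qquad \eps=\frac T{2\tau},\qquad \Lambda=\log\frac1\eps,\qquad v=-(u+2\mathcal K[g_L]+a').
\]
Dropping the index $L$, we obtain
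\begin{equation}\label{path}
\pd_sG=-j,\qquad j=vg-a\,\pd_wg,\qquad 0<s<\eps .
\end{equation}
A \emph{path} is a solution $(g,v)$ of \eqref{path} on some time interval, with any initial datum and with the regularity in Definition~\ref{def:sol}. Its energy is $E=\iint v^2\,dw\,ds$. Admissible pairs correspond one-to-one to paths of duration $\eps$ that start at $g_L^0$. Since $|u+v|\le C$,
\begin{equation}\label{uv}
\Big|\sqrt E-\|u\|/\sqrt{2\tau}\Big|\le C\sqrt\eps .
\end{equation}

\section{Cost of steering the leader species}\label{sec:steer}

In this section we solve Problem~\ref{prob:steer} asymptotically. For nondecreasing functions $G^-,G^+$ put
\[
d(G^-,G^+)=\int_{\{G^-\ne G^+\}}a\,dw .
\]

\begin{definition}
Let $g^0,g^1\in\PP_+$ and $H=G^1-G^0$. The pair $(g^0,g^1)$ is \emph{regular} if $\{H\ne0\}$ has finitely many components $I_k$ and there are $c,p>0$ with $|H(w)|\ge c\dist(w,\pd I_k)^p$ on each $I_k$.
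\end{definition}

For example, the pair is regular if all zeros of $H$ in $\I$ are simple. The definition also allows $H$ to vanish on intervals.

\begin{theorem}\label{thm:steer}
Let $(g^0,g^1)$ be a regular pair and $A_k=\int_{I_k}a\,dw$. As $\eps\to0$, the infimum in Problem~\ref{prob:steer} equals $\mathcal C_\eps+o(1)$, where
\begin{equation}\label{formula}
\mathcal C_\eps=4\sum_k\int_{I_k}a\left(\log\frac{A_k\,|G^1-G^0|}{\eps\,a^2\,g^1}-2\right)dw .
\end{equation}
In particular, it equals $4\,d(G^0,G^1)\log(1/\eps)+O(1)$.
\end{theorem}

To leading order, the cost depends on which opinions are crossed by a net flow of leaders, and not on the size of that flow. By \eqref{uv} it suffices to prove the expansion for the infimum of $E$. We prove the lower bound in Sections~\ref{sec:ineq} and~\ref{sec:lower}, and the upper bound in Section~\ref{sec:upper}.

\subsection{An inequality for all controls}\label{sec:ineq}

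We use a functional of $G$ and $g$ whose growth is limited by the energy.

\begin{lemma}\label{lem:cal}
Let $(g,v)$ be a path of duration at most $\eps\le1$. Let $0<\delta\le1$, $\rho=g+\delta$ and $L\ge1$. Let $\chi:(-1,1)\to[0,1]$ be Lipschitz with compact support. For $w$ near $\supp\chi$, let $R(w)>0$ be Lipschitz and let $\Xi(G,w)$ be of class $C^1$. Assume that, on $\supp\chi$,
\begin{enumerate}
\item $|\chi'|\le L$ and $|R'|\le LR$;
\item $\Xi(G(w,s),w)$ equals $1$ at the initial time and $-1$ at the final time.
\end{enumerate}
Put $E_\chi=\iint\chi^2v^2$ and $X=|\Xi_G|(\rho+\delta)+|\Xi_w|$, where the partial derivatives are evaluated at $(G(w,s),w)$. Then
\begin{equation}\label{cal}
E_\chi+C_\delta L^2\sqrt\eps\,(1+E_\chi)\ \ge\
4\int\chi^2a\Big(\log\frac{4R}{\rho_{\rm fin}}-1\Big)dw-4\iint\chi^2a^2\frac{RX^2}{\rho}\,dw\,ds ,
\end{equation}
where $\rho_{\rm fin}$ is the final value of $\rho$, and $C_\delta$ depends only on $\delta$ and $a$.
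\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary function.} For $\xi\in\mathbb R$ and $r>0$ let
\[
N=\sqrt{\xi^2+r},\qquad W=4\log(\xi+N),\qquad F(\xi,r)=-\int_1^\infty W(\xi,rx)\,\frac{dx}{x^2}.
\]
Then $W_\xi=4/N$, and $\theta:=rW_r=2-2\xi/N$ satisfies
\[
0<\theta<4,\qquad \theta(4-\theta)=4r/N^2 .
\]
From $F=-r\int_r^\infty W(\xi,x)x^{-2}dx$ we get $rF_r=F+W$. Differentiation under the integral sign gives $-4\le rF_r\le0$ and $-4/N\le F_\xi\le0$. Hence
\begin{equation}\label{Fprop}
r^2F_{rr}=\theta,\qquad rF_{r\xi}-F_\xi=\frac4N,\qquad 0\le rF_{r\xi}\le\frac4N .
\end{equation}
We have $W(1,r)\ge4\log2$ and $W(-1,r)=4\log r-W(1,r)$. Therefore $F(1,r)\le-4\log2$ and $F(-1,r)=-4\log r-4-F(1,r)$. It follows that
\begin{equation}\label{Fend}
F(-1,r)-F(1,\tilde r)\ge4\log(4/r)-4\qquad\text{for all }r,\tilde r>0 .
\end{equation}

\emph{Step 2: two identities.} Along the path put
\[
\xi=\Xi(G,w),\qquad r=\rho/R,\qquad z=j/\rho,\qquad y=\pd_w\rho/\rho,\qquad \omega=\chi^2a .
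\]
Then $z+ay=vg/\rho$, so $(z+ay)^2\le v^2$. Using $\pd_s\rho=-\pd_wj$ and $\pd_s\xi=-\Xi_Gj$, and integrating by parts, we find
\begin{align}
\frac d{ds}\int\omega\log\rho&=\int(\omega'z-\omega zy),\label{id1}\\
\frac d{ds}\int\omega F(\xi,r)&=\int j\big(\pd_w(\omega F_r/R)-\omega F_\xi\Xi_G\big)
=\int\big(\omega z(\theta y+e)+zf\big).\label{id2}
\end{align}
In the last step we used \eqref{Fprop} and $\pd_w\xi=\Xi_G(\rho-\delta)+\Xi_w$, and we set
\[
e=\frac4N\,\Xi_G\rho+rF_{r\xi}(\Xi_w-\delta\,\Xi_G),\qquad
f=\omega'\,rF_r-\omega(\theta+rF_r)\frac{R'}R .
\]
Thus $|e|\le4X/N$ and $|f|+|\omega'|\le CL\chi$.

To justify these identities, mollify $G$, $g$ and $j$ in $w$. The computation uses only $\pd_sG=-j$ and $\pd_wG=g\ge0$, and both relations are preserved. Because $\rho\ge\delta$, the coefficients of $j\,\pd_w\rho$ and of $j$ on the right-hand sides are bounded and continuous in $(G,\rho)$. Moreover $j$ and $\pd_wg$ lie in $L^2_s L^2_{\rm loc}$. So the time-integrated identities pass to the limit.

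\emph{Step 3: estimates.} Completing the square in $ay$ gives $(z+ay)^2-\theta zay\ge\frac14\theta(4-\theta)z^2$. Maximising $aez-\frac14\theta(4-\theta)z^2$ over $z$, we obtain
\begin{equation}\label{square}
az(\theta y+e)\le(z+ay)^2+\frac{a^2e^2}{\theta(4-\theta)}\le v^2+\frac{4a^2RX^2}\rho .
\end{equation}
Next, $\chi^2z^2\le\chi^2v^2-2\omega zy$. By \eqref{id1} and $\log\delta\le\log\rho\le\rho$,
\[
\|\chi z\|^2\le E_\chi+C_\delta+CL\sqrt\eps\,\|\chi z\| .
\]
Hence $\|\chi z\|\le C_\delta L(1+E_\chi)$, and $\iint|zf|\le C_\delta L^2\sqrt\eps(1+E_\chi)$. Integrating \eqref{id2} in time and inserting this bound, \eqref{Fend} and \eqref{square} gives \eqref{cal}.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

We first obtain the leading term, with no regularity assumption on the end states.

\begin{lemma}\label{lem:liminf}
Consider paths of duration at most $\eps$, along a sequence $\eps\to0$. If their initial and final distribution functions converge in $L^2(\I)$ to $G^-$ and $G^+$, then $\liminf E/\Lambda\ge4\,d(G^-,G^+)$.
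\end{lemma}

\begin{proof}
By monotonicity, convergence holds at all interior continuity points of the limits. Let $w_0$ be a common continuity point with $G^-(w_0)\ne G^+(w_0)$. Again by monotonicity, there are an open interval $U\ni w_0$ and disjoint compact intervals $K^-,K^+$ such that, for small $\eps$, the initial and final distribution functions map $U$ into $K^-$ and $K^+$, respectively.

Apply Lemma~\ref{lem:cal} with $\delta=1$, $R=1/\eps$, a fixed $\chi$ supported in $U$, and a fixed $\Xi=\Xi(G)$ that equals $1$ on $K^-$ and $-1$ on $K^+$. We have $X^2/\rho\le C\rho$ and $\int\rho=3$. So the last term of \eqref{cal} is bounded, and so is $\int\chi^2a\log\rho_{\rm fin}$. Hence $\liminf E_\chi/\Lambda\ge4\int\chi^2a$.

Finitely many disjoint subintervals of such intervals $U$ cover $\{G^-\ne G^+\}$ up to a set of arbitrarily small measure. We sum over them and let the cut-offs increase to their indicator functions.
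\end{proof}

For the constant term we must exclude that several pulses share the work within one component $I_k$. This is the role of \eqref{strip} below.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:steer}]
It suffices to consider a sequence of paths from $g^0$ to $g^1$, of duration $\eps\to0$, with $E\le\mathcal C_\eps$. Fix $0<\delta<1/4$. On $\bigcup_kI_k$ put $\sigma=(G^1-G)/H$, which equals $1$ initially and $0$ finally. We claim that
\begin{equation}\label{strip}
\sup_s\big|\{w:\ \delta\le\sigma(w,s)\le1-\delta\}\big|\to0 .
\end{equation}
Take any times $s_\eps$. By Helly's theorem, a subsequence of $G(\cdot,s_\eps)$ converges a.e.\ and in $L^2$ to some $G^*$. Lemma~\ref{lem:liminf}, applied before and after $s_\eps$, gives
\[
d(G^0,G^*)+d(G^*,G^1)\le d(G^0,G^1).
\]
Since $a>0$ on $(-1,1)$, this forces $G^*(w)\in\{G^0(w),G^1(w)\}$ a.e. The claim follows.

On $I_k$ let $\ell=\dist(w,\pd I_k)\le1$. Increasing $p$, we may assume $p\ge1$ and $a,|H|\ge c\ell^p$. Choose a smooth nondecreasing $\psi$ that equals $-1$ on $(-\infty,\delta]$ and $1$ on $[1-\delta,\infty)$, with $\int\psi'^2\le4+C\delta$. On $I_k$ set
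\[
\chi=\min\{1,(\Lambda^2\ell-1)_+\},\qquad \mu=A_k\min\{1,\ell/\delta\}^p,\qquad
R=\frac{\mu|H|}{4\eps a^2},\qquad \Xi=\psi\Big(\frac{G^1(w)-G}{H(w)}\Big),
\]
and let $\chi=0$ elsewhere. Lemma~\ref{lem:cal} applies with $L=O(\Lambda^{2p})$, and the left-hand side of \eqref{cal} is at most $E+o(1)$.

We now bound the last term of \eqref{cal}. Where $\psi'(\sigma)\ne0$ we have $0<\sigma<1$. There,
\[
X\le\psi'(\sigma)\frac{\rho+C}{|H|},\qquad
\frac g{|H|}=-\sgn(H)\,\pd_w\sigma+\frac{g^1-\sigma H'}{|H|}.
\]
Using $\rho\ge\delta$ and $\mu\le C_\delta|H|$, we obtain
\[
4\chi^2a^2\frac{RX^2}\rho\le\frac{\chi^2\mu}{\eps}\,\psi'(\sigma)^2\,\frac{g+C_\delta}{|H|}
\le\frac1\eps\Big(-\sgn(H)\,\chi^2\mu\,\pd_w\Omega(\sigma)+C_\delta\mathbf 1_{\{\delta\le\sigma\le1-\delta\}}\Big).
\]
Here $\Omega$ is the primitive of $\psi'^2$ with $|\Omega|\le\frac12\int\psi'^2$. On $I_k$, the function $\chi^2\mu$ has compact support and is a nondecreasing function of $\ell$. Its total variation is therefore at most $2A_k$. After an integration by parts, \eqref{strip} shows that
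\[
4\iint\chi^2a^2\frac{RX^2}\rho\le(4+C\delta)\sum_kA_k+o(1).
\]

In the first term on the right of \eqref{cal} we may replace $\chi$ by $1$ on $\bigcup_kI_k$, with an error $o(1)$. Indeed, the two differ on a set of measure $O(\Lambda^{-2})$, and $a\log(\mu|H|/a^2)$ is integrable. Thus
\[
E\ge4\sum_k\int_{I_k}a\Big(\log\frac{\mu|H|}{\eps a^2(g^1+\delta)}-2\Big)dw-C\delta-o(1)
\ge\mathcal C_\eps-C'\delta-o(1).
\]
The constant $C'$ does not depend on $\delta$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Construction of asymptotically optimal controls}\label{sec:upper}

We switch from $G^0$ to $G^1$ across a logistic front that passes once through each $I_k$. The density then contains the $\operatorname{sech}^2$ pulse of \cite{MS,ZM}. The pulse collects the old density ahead of it and leaves the new one behind.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:steer}]
We write $\tO(x)$ for a quantity bounded by $C\Lambda^Cx$.

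\emph{Step 1: the path.} Let $S_0(\zeta)=1/(1+e^{-\zeta})$, so that $S_0'=S_0(1-S_0)$ and $S_0''=S_0'(1-2S_0)$. By cutting off $S_0'$ and normalising, we obtain a smooth nondecreasing $S$ with
\[
S=0\ \text{ for }\zeta\le-10\Lambda,\qquad S=1\ \text{ for }\zeta\ge10\Lambda,\qquad \|S-S_0\|_{C^2}\le C\eps^{10}.
\]
Fix a smooth odd $\phi$ with $0\le\phi'\le1$, $\phi=0$ on $[-1,1]$, and $\phi'=1$ outside $[-2,2]$. Put
\[
\gamma=\eps^{2/3},\qquad h=\gamma\phi(H/\gamma),\qquad m=\phi'(H/\gamma).
\]
Then $h$ has compact support in $\bigcup_kI_k$ and lies between $0$ and $H$. Also $|H-h|\le2\gamma$ and $h'=mH'$. Let $\Phi$ be a bounded primitive of $\phi''^2$. Since $H'$ is Lipschitz, integration by parts gives
\begin{equation}\label{mprime}
\int m'^2=\frac1\gamma\int H'\,\pd_w\Phi(H/\gamma)\le\frac C\gamma .
\end{equation}

Consider a component $I_k$ on which $H<0$. The other components are treated by the reflection $w\mapsto-w$. Put $\eta=\Lambda^{-2}$, $b=a+\eta$ and, on $I_k$,
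\[
n=\frac{A_k+3\eta}{\eps b^2},\qquad
s_*(w)=\frac{\eps}{A_k+3\eta}\Big(\frac\eta2+\int_{\inf I_k}^wb\Big),\qquad
\zeta=n^2b\,(s_*-s),\qquad \sigma=S(\zeta).
\]
We have $c\eta\eps\le s_*\le(1-c\eta)\eps$ and $n^2b\ge c\eps^{-2}$. So for small $\eps$, $\sigma=1$ at $s=0$ and $\sigma=0$ at $s=\eps$. On $\I\times[0,\eps]$ define
\[
G=G^0+(1-\sigma)h+\frac s\eps(H-h).
\]
This function goes from $G^0$ to $G^1$ and keeps the boundary values $0$ and $1$. It equals $G^0$ outside $\bigcup_kI_k$. On our component,
\[
g=\pd_wG=\bar g+|h|\,\pd_w\sigma,\qquad \bar g=g^0+\Big((1-\sigma)m+\frac s\eps(1-m)\Big)(g^1-g^0).
\]
The derivatives of $\sigma$ vanish outside the front $Z=\{|\zeta|\le10\Lambda\}$. On $Z$,
\begin{equation}\label{zeta}
\frac c\eps\le n=\tO(1/\eps),\qquad \pd_w\zeta=n-3\zeta a'/b=n+\tO(1),\qquad \pd_w^2\zeta=\tO(n).
\end{equation}
Thus $\pd_w\sigma\ge0$. As $\bar g$ is a convex combination of $g^0$ and $g^1$, we have $g\ge c>0$. Moreover $g$ is Lipschitz on $\I\times[0,\eps]$. Hence $v=(a\,\pd_wg-\pd_sG)/g$ is bounded, and $(g,v)$ is a path from $g^0$ to $g^1$.

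\emph{Step 2: error terms.} Outside $\bigcup_kI_k$ the energy is $O(\eps)$. On our component,
\[
-\pd_sG=|h|n^2bS'(\zeta)+O(\gamma/\eps),\qquad
\pd_wg=|h|\,\pd_w^2\sigma+O(1+|m'|+\pd_w\sigma).
\]
Put $Q=|h|n$. By \eqref{zeta} we can write $v=v_1\mathbf 1_Z+v_2$, where $|v_2|\le C(\gamma/\eps+1+|m'|)$ and
\begin{equation}\label{v1}
v_1=(1+\tO(\eps))\,\frac{nQS_0'\big(\eta+2a(1-S_0)\big)+\tO(nS_0')}{\bar g+QS_0'} .
\end{equation}
By \eqref{mprime}, $\|v_2\|^2\le C(\gamma^2/\eps+\eps+\eps/\gamma)=O(\eps^{1/3})$.

For fixed $w$, the front lasts for a time $20\Lambda/(n^2b)=\tO(\eps^2)$, and $v_1=\tO(1/\eps)$ by \eqref{v1}. The points of $I_k$ with $|H|<\sqrt\eps$ have measure $O(\eps^{1/(2p)})$. They therefore contribute $\tO(\eps^{1/(2p)})$ to $\iint_Zv_1^2$.

At the remaining points we have $m=1$ and $Q\ge c\eps^{-1/2}$. There \eqref{v1} gives $v_1=v_0+\tO(\eps^{-1/2})$, with
\[
v_0=n\big(\eta+2a(1-S_0)\big)Y,\qquad
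Y=\frac{QS_0'}{(1-S_0)g^1+S_0g^0+QS_0'}\le\frac{S_0}{q+S_0},\qquad q=\frac{g^1}Q .
\]
The error $\tO(\eps^{-1/2})$ has norm $\tO(\sqrt\eps)$ in $L^2(Z)$. We extend $v_0$ by zero outside $Z\cap\{|H|\ge\sqrt\eps\}$. Altogether $\|v-v_0\|=O(\eps^c)$ for some $c>0$.

\emph{Step 3: the main term.} For $0\le x\le1$ we have $(\eta+2ax)^2/b\le4ax^2+5\eta$. Fix $w$ with $|H(w)|\ge\sqrt\eps$. We change variables from $s$ to $\zeta$ and then to $x=S_0(\zeta)$, which gives
\[
\int v_0^2\,ds\le100\eta\Lambda+4a\int_0^1\frac{x(1-x)}{(q+x)^2}\,dx
=\frac{100}\Lambda+4a\Big((1+2q)\log\Big(1+\frac1q\Big)-2\Big).
\]
Since $q=O(\sqrt\eps)$ and $Q\le(A_k+3\eta)|H|/(\eps a^2)$, the right-hand side is at most
\[
4a\Big(\log\frac{A_k|H|}{\eps a^2g^1}-2\Big)+O(1/\Lambda).
\]
The integral of this expression over $I_k\cap\{|H|<\sqrt\eps\}$ is $o(1)$. Summing over the components, we obtain $\|v_0\|^2\le\mathcal C_\eps+o(1)$. Since $\mathcal C_\eps=O(\Lambda)$, Step~2 yields $E\le\mathcal C_\eps+o(1)$.
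\end{proof}

\section{PDE-constrained optimal control with slow leaders}\label{sec:oc}

We now turn to Problem~\ref{prob:oc}. The horizon $T$ and the follower equation stay fixed, so the followers have time to respond to the leaders. In view of Theorem~\ref{thm:steer}, the two terms of $J$ compete when
\begin{equation}\label{regime}
\tau\to\infty,\qquad 4\beta\tau\log\tau\to\kappa\in(0,\infty).
\end{equation}
In this limit \eqref{uv} gives
\begin{equation}\label{penalty}
\frac\beta2\|u\|^2=\frac{\kappa E}{4\Lambda}+o(1)\qquad\text{whenever $\beta\|u\|^2$ or $E/\Lambda$ is bounded.}
\end{equation}

\subsection{Limit of the optimal value}

\begin{definition}
A \emph{step strategy} is a function $\sg:[0,T]\to\PP_+$ that starts at $g^0=g_L^0$ and is constant except for switches to $g^1,\dots,g^n$ at times $0<t_1<\dots<t_n<T$. Here $n\ge0$ is arbitrary. We set
\[
V(\sg)=\sum_{i=1}^nd(G^{i-1},G^i),\qquad J_\kappa=\inf_\sg\big(\Theta(\sg)+\kappa V(\sg)\big).
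\]
\end{definition}

Since $d$ is not continuous under small perturbations, we need an approximation that respects coincidence sets. It is constructed in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $g^0\in\PP_+$, let $G^1,\dots,G^n:(-1,1)\to[0,1]$ be nondecreasing, and let $\eta>0$. There are $\tilde g^0=g^0$ and $\tilde g^1,\dots,\tilde g^n\in\PP_+$ such that consecutive densities form regular pairs and
\[
\max_i\|\tilde G^i-G^i\|\le\eta,\qquad
\sum_{i=1}^nd(\tilde G^{i-1},\tilde G^i)\le\sum_{i=1}^nd(G^{i-1},G^i)+\eta .
\]
If $G^n$ is the distribution function of some $g^n\in\PP\cap L^2(\I)$, we can also achieve $\|\tilde g^n-g^n\|\le\eta$.
\end{lemma}

\begin{theorem}\label{thm:value}
In the limit \eqref{regime}, the infimum in Problem~\ref{prob:oc} converges to $J_\kappa$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemmas~\ref{lem:follow} and~\ref{lem:approx}, it suffices to consider a step strategy $\sg$ whose consecutive densities form regular pairs. We perform each switch by the path of Section~\ref{sec:upper} with duration $\eps/\Lambda$. This takes the time $T/\Lambda$ in the original variable. Between switches we hold the density fixed by means of $v=a\,\pd_wg/g$, which takes energy $O(\eps)$. The total energy is at most $4V(\sg)\log(\Lambda/\eps)+O(1)$. We have $g_L(T)=\sg(T)$, and $G_L$ converges in $L^2(\I\times(0,T))$ to the distribution function of $\sg$. By Lemma~\ref{lem:follow} and \eqref{penalty}, $\limsup J\le\Theta(\sg)+\kappa V(\sg)$.

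\emph{Lower bound.} Take a sequence of admissible pairs along which $J$ has a finite limit. Then $E\le C\Lambda$. Fix $\eta\in(0,1)$. Let $t_0=0$, and let $t_i$ be the first time after $t_{i-1}$ at which $\|G_L(t)-G_L(t_{i-1})\|=\eta$. If there is no such time, let $t_i=T$. By Helly's theorem and a diagonal argument, we may assume that $t_i\to\bar t_i$ and $G_L(t_i)\to G^i$ in $L^2$, for every $i$. Lemma~\ref{lem:liminf} on the successive time intervals gives
\begin{equation}\label{sumd}
\liminf\frac E{4\Lambda}\ge\sum_{i\ge1}d(G^{i-1},G^i).
\end{equation}
If $\|G^i-G^{i-1}\|=\eta$, then $|\{G^i\ne G^{i-1}\}|\ge\eta^2$, and so $d(G^{i-1},G^i)\ge c(\eta)>0$. The series in \eqref{sumd} is finite. Hence $\|G^n-G^{n-1}\|<\eta$ for some $n$, and $t_n=T$ for all large $\tau$. If $c_L=1$, then $g_L(T)$ is bounded in $L^2$ and converges weakly to a density $g^n$ with distribution function $G^n$.

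Apply Lemma~\ref{lem:approx} to $G^1,\dots,G^n$, and choose increasing switching times in $(0,T)$ within $\eta^2/n$ of $\bar t_1,\dots,\bar t_n$. We obtain a step strategy $\sg$. For large $\tau$, its distribution function is within $C\eta$ of $G_L$ in $L^2(\I\times(0,T))$. Lemma~\ref{lem:follow} controls the follower term of $\Theta$, and weak lower semicontinuity controls the leader term. Together with \eqref{penalty} and \eqref{sumd} this gives
\[
\lim J\ge\Theta(\sg)+\kappa V(\sg)-o_\eta(1)\ge J_\kappa-o_\eta(1),
\]
where $o_\eta(1)\to0$ as $\eta\to0$.
\end{proof}

In \cite{DW} the controls are restricted by $\|u\|_{L^2(0,T;L^\infty)}\le M$. Our lower bounds hold for every $M$. The constructed controls satisfy $\|u\|_\infty=\tO(1/\eps)$, so Theorem~\ref{thm:value} remains true under this restriction if, for example, $M\ge\tau^2$. If instead $M=o(\tau)$, testing \eqref{lead} with smooth functions shows that the leaders cannot move in the limit.

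\subsection{Gradient-type methods}

Finally we ask whether the optimal value can be approached by descent from $u=0$. Let $\Theta_0$ be the value of $\Theta$ for the constant strategy $\sg\equiv g_L^0$. In the variable $s$, the uncontrolled solution is independent of $\tau$ and continuous with values in $L^2(\I)$. Its cost therefore tends to $\Theta_0$.

\begin{definition}
A \emph{descent sequence with step bound $\Delta$} is a sequence of admissible pairs that starts with the uncontrolled solution, along which $J$ does not increase and consecutive controls differ by at most $\Delta$ in $L^2(\I\times(0,T))$.
\end{definition}

The sweeping algorithm of \cite{DW}, started at zero, produces such a sequence whenever its step sizes are chosen to meet these two conditions. The step bound allowed in the next theorem tends to infinity.

\begin{theorem}\label{thm:trap}
Let $\alpha=0$. There is $c_*>0$, depending on $\kappa$ and the fixed data, such that in the limit \eqref{regime} we have $J\to\Theta_0$ uniformly over all members of all descent sequences with step bound $c_*\beta^{-1/2}$.
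\end{theorem}

\begin{proof}
We first show that there is a constant $C_*$ such that every sequence of admissible pairs with $\frac\beta2\|u\|^2\to x<\infty$ satisfies
\begin{equation}\label{barrier}
\liminf J\ge\Theta_0+x-C_*x^{3/2}.
\end{equation}
Let $G^*$ be a subsequential limit of $G_L(t_\tau)$, for arbitrary times $t_\tau$, and let $U=\{G^*\ne G_L^0\}$. As $a=\lambda_L$, Lemma~\ref{lem:liminf} and \eqref{penalty} give $|U|\le x/(\kappa\lambda_L)$.

Put $K=\|g_L^0\|_\infty$. Suppose that $G^*(w)-G_L^0(w)=y>0$. Then $y\le K(1-w)$, and monotonicity gives $(w,w+y/K)\subset U$. Negative differences are treated in the same way. Hence $|G^*-G_L^0|\le K|U|$, and $\|G^*-G_L^0\|\le K|U|^{3/2}$. We conclude that
\[
\limsup\ \sup_t\|G_L(t)-G_L^0\|\le Cx^{3/2}.
\]
By the Lipschitz estimate in Lemma~\ref{lem:follow}, the follower term of $\Theta$ is within $Cx^{3/2}+o(1)$ of its value for the constant strategy. For the leader term, convexity and integration by parts give
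\[
\tfrac12\|g_L(T)-\hat g_L\|^2\ge\tfrac12\|g_L^0-\hat g_L\|^2-\int(G_L(T)-G_L^0)(g_L^0-\hat g_L)'\,dw .
\]
This proves \eqref{barrier}.

Choose $c_*>0$ with $4C_*c_*\le1$. For $x\le4c_*^2$, the right-hand side of \eqref{barrier} is at least $\Theta_0+x/2$. Passing to subsequences, we see that for large $\tau$ every admissible pair with $c_*\le\sqrt{\beta/2}\,\|u\|\le2c_*$ has $J\ge\Theta_0+c_*^2/4$. This exceeds the uncontrolled cost, so a descent sequence cannot enter this shell. It cannot jump over the shell either, because $\sqrt{\beta/2}\,\|u\|$ changes by less than $c_*$ in each step. It therefore stays in the ball $\sqrt{\beta/2}\,\|u\|<c_*$. On this ball \eqref{barrier} gives $J\ge\Theta_0-o(1)$ uniformly. The reverse inequality holds because $J$ does not increase.
\end{proof}

\begin{corollary}
Let $\alpha=0$. For either value of $c_L$, there are targets such that $\Theta_0>0$ and $J_\kappa\le2\lambda_L\kappa$ for all $\kappa>0$. For these targets, the cost of any iterate in Theorem~\ref{thm:trap} exceeds the optimal value by a factor of at least $\Theta_0/(2\lambda_L\kappa)-o(1)$. This factor is arbitrarily large for small $\kappa$.
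\end{corollary}

\begin{proof}
Let $g_F$ belong to the constant strategy, and pick $w_0\in(-1,1)$ with $g_F(w_0,T)>0$. The kernel of $\mathcal M$ at $w_0$ is not a.e.\ constant in $w_*$. So there is $g^1\in\PP_+$ with $\mathcal M[g^1](w_0)\ne\mathcal M[g_L^0](w_0)$. By continuity there is $\varphi\in C_c^\infty(-1,1)$ with
\[
\Gamma:=c_1\int\varphi\,\big(\mathcal M[g^1]-\mathcal M[g_L^0]\big)g_F(T)\,dw\ne0 .
\]
Let $\sg$ switch to $g^1$ at time $T-\delta$, and let $\tilde g_F$ be its follower density. Then $\tilde g_F=g_F$ up to time $T-\delta$. By Lemma~\ref{lem:follow}, both densities tend to $g_F(T)$ in $L^1$, uniformly on $[T-\delta,T]$, as $\delta\to0$. The integrated form of \eqref{follow} gives
\[
\int\varphi\,\big(\tilde G_F(T)-G_F(T)\big)\,dw=\Gamma\delta+o(\delta).
\]
Fix $\delta$ so small that this is nonzero, and take $\hat g_L=g^1$ and $\hat g_F=\tilde g_F(T)$. Then $\Theta_0>0$, $\Theta(\sg)=0$ and $V(\sg)\le2\lambda_L$. The bound on the factor follows from Theorems~\ref{thm:value} and~\ref{thm:trap}.
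\end{proof}

\appendix

\section{Analysis of the follower equation}\label{app:follow}

We prove Lemma~\ref{lem:follow}. Put $B=c_1\mathcal M[g_L]+c_2\mathcal N[g]+a_F'$, so that the equation reads $\pd_tg=\pd_w(a_F\pd_wg+Bg)$. For arbitrary probability densities $g_L$ and $g$ we have
\begin{equation}\label{onesided}
|B|\le C_0,\qquad -\int_\I B\varphi'\le C_0\int_\I\varphi\quad\text{for all }0\le\varphi\in W^{1,1}(\I).
\end{equation}
For a bounded confidence kernel, the second bound follows from
\[
-\int_{w_-}^{w_+}(w-w_*)\varphi'(w)\,dw\le\int_{w_-}^{w_+}\varphi\,dw\qquad(w_-\le w_*\le w_+).
\]
The Sznajd-type kernel and $a_F'$ are Lipschitz in $w$ and vanish at $\pm1$, which gives the bound for those terms.

Next let $Z$ be a difference of two distribution functions, extended by zero outside $\I$. Integration by parts shows that the two types of operator map $Z'$ to
\[
\int_{w-r_0}^{w+r_0}Z-r_0\big(Z(w+r_0)+Z(w-r_0)\big)\qquad\text{and}\qquad b_0(1-w^2)\int_\I Z .
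\]
Therefore
\begin{equation}\label{kernel}
\|\mathcal M[Z']\|_{L^q}+\|\mathcal N[Z']\|_{L^q}\le C\|Z\|_{L^q},\qquad q=2,\infty .
\end{equation}

\emph{Existence.} Replace $a_F\pd_wg$ by $(a_F+\nu)\pd_wg$, with $0<\nu\le1$. For a given $B$ satisfying \eqref{onesided}, the linear no-flow problem has a unique weak solution in $L^2(0,T;H^1)\cap C([0,T];L^2)$. It is nonnegative and has mass one. Let $K(t)=e^{C_0t}\|g_F^0\|_\infty$, and test with $\varphi=(g-K)_+$. By \eqref{onesided},
\[
\frac12\frac d{dt}\int\varphi^2+C_0K\int\varphi\le-\int B\,\pd_w\big(\tfrac12\varphi^2+K\varphi\big)\le C_0\int\big(\tfrac12\varphi^2+K\varphi\big).
\]
Thus $g\le K$. For two such drifts, the energy estimate then gives
\begin{equation}\label{energy}
\|g(t)-\tilde g(t)\|^2\le C_\nu\int_0^t\|B-\tilde B\|^2 .
\end{equation}
By \eqref{kernel} and \eqref{energy}, Picard iteration converges to a solution $g^\nu$ of the regularised nonlinear problem. If $\alpha=0$, we may take $\nu=0$. In that case \eqref{kernel}, \eqref{energy} and Gronwall's lemma also give the Lipschitz estimate.

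In general, testing with $g^\nu$ and using \eqref{onesided} bounds $\iint a_F|\pd_wg^\nu|^2$. We also use the following classical estimate \cite[Chapter~III, Theorem~10.1]{LSU}. A bounded weak solution of a uniformly parabolic equation in divergence form, with bounded coefficients and H\"older initial datum, is H\"older continuous away from the lateral boundary. The exponent and the norm depend only on these data, the bound on the solution and the distance to that boundary. Hence the $g^\nu$ are equicontinuous on compact subsets of $(-1,1)\times[0,T]$, uniformly in $\nu$ and $g_L$. Letting $\nu\to0$ along a subsequence, we obtain a solution with the stated bounds. The terminal states of these solutions lie in a fixed compact subset of $L^2(\I)$.

\emph{Uniqueness and continuity.} Let $g,\tilde g$ be bounded solutions belonging to $g_L,\tilde g_L$. Then $Z=G-\tilde G$ satisfies
\[
\pd_tZ=a_F\pd_w^2Z+B\,\pd_wZ+c_1\mathcal M[g_L-\tilde g_L]\,\tilde g+c_2\mathcal N[\pd_wZ]\,\tilde g,\qquad Z(0)=0 .
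\]
For $|w|\ge1-\eta$ we have $|Z|\le C\eta$. For $|w|<1-\eta$ the equation is uniformly parabolic. On this interval, let $Z_1$ solve it with zero initial and boundary data and with the first source term only. Testing with $\pd_w^2Z_1$ and using \eqref{kernel} gives $\|Z_1\|_\infty\le C_\eta\|G_L-\tilde G_L\|$. The maximum principle and \eqref{kernel} give $|Z-Z_1|\le C\eta+C\int_0^t\|Z\|_\infty$, with $C$ independent of $\eta$. By Gronwall's lemma,
\[
\|Z\|_\infty\le C\eta+C_\eta\|G_L-\tilde G_L\|\qquad\text{for every }\eta\in(0,1).
\]
This proves uniqueness and the uniform continuity of $G_L\mapsto G_F(T)$. On a compact subset of $L^2(\I)$, the continuous injective map $g\mapsto G$ has a uniformly continuous inverse. So $G_L\mapsto g_F(T)$ is uniformly continuous as well.\qed

\section{Approximation by regular pairs}\label{app:approx}

We prove Lemma~\ref{lem:approx}. Set $G^i(-1)=0$ and $G^i(1)=1$. Replacing $G^i$ by $(1-\delta)G^i+\delta G^0$ leaves the sets $U_i=\{G^{i-1}\ne G^i\}$ unchanged, and causes errors $O(\delta)$ in the norms concerned. So we may assume that each $G^i-\delta G^0$ is nondecreasing, for some $\delta\in(0,1/2)$.

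Let $0<\ell<\delta$ and $x\in(0,\ell)$. Divide $\I$ into cells at the points of $x+\ell\mathbb Z$. On each cell $K$ choose a trapezoidal function $0\le\varphi_K\le1$ that vanishes exactly at the endpoints and satisfies $\int_Kg^0\varphi_K\ge(1-\ell)\int_Kg^0$. Writing $\Delta_K$ for the increment across $K$, define
\[
\tilde g^i=g^0(1+\gamma_{i,K}\varphi_K)\ \text{ on }K,\qquad
\gamma_{i,K}=\frac{\Delta_KG^i-\Delta_KG^0}{\int_Kg^0\varphi_K}\ge-\frac{1-\delta}{1-\ell}>-1 .
\]
Then $\tilde g^i\in\PP_+$ and $\tilde g^0=g^0$. We have $\tilde G^i=G^i$ at the endpoints of all cells, so $\|\tilde G^i-G^i\|^2\le\ell$.

On each cell, $\tilde G^i-\tilde G^{i-1}$ is either constant, or strictly monotone with a derivative of modulus at least $c\dist(w,\pd K)$. Hence consecutive densities form regular pairs, with $p=2$. The difference also vanishes on every cell with no endpoint in $U_i$. Thus
\[
d(\tilde G^{i-1},\tilde G^i)\le d(G^{i-1},G^i)+\|a\|_\infty\,\big|\{w\in\I\setminus U_i:\ \text{the cell of $w$ has an endpoint in }U_i\}\big| .
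\]
The average of the last measure over $x\in(0,\ell)$ is at most
\[
\frac1\ell\int_{-\ell}^{\ell}\|\mathbf 1_{U_i}(\cdot+y)-\mathbf 1_{U_i}\|_{L^1(\mathbb R)}\,dy,
\]
which tends to zero with $\ell$. So for every small $\ell$ there is a shift $x$ for which the errors sum to at most $\eta$.

Finally, if $G^n$ has a density $g^n\in\PP\cap L^2(\I)$, then $\tilde g^n-g^0$ is the image of $g^n-g^0$ under the operator
\[
f\mapsto\sum_Kg^0\varphi_K\,\frac{\int_Kf}{\int_Kg^0\varphi_K}.
\]
These operators are uniformly bounded on $L^2(\I)$. For continuous $f$, the images converge to $f$ in $L^2$ as $\ell\to0$, whatever the shifts. By density the same holds for all $f\in L^2(\I)$, and so $\tilde g^n\to g^n$.\qed

\end{document}
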